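\documentclass[reprint,amsmath,amssymb,prl]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GC}{\mathcal{G}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\id}{\openone}
\newcommand{\ad}{^{\dagger}}

\begin{document}

\title{Deriving the Matchgate Loss Variance from the Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Whether a variational quantum model has a barren plateau is decided by the variance of its loss. For deep matchgate circuits, Diaz, Garc\'ia-Mart\'in, Kazi, Larocca and Cerezo computed this variance for every input state and observable, as a sum of generalized purities and coherences. Their proof classifies the operators that commute with two copies of the circuit. We give a short, self-contained proof of the full theorem that works on a single copy. Its key step shows that the variance is a weighted sum of \emph{means} of the same loss, evaluated on products of operators. Such a mean has two terms, one from the identity and one from the fermionic parity. The first gives the purities and the second gives the coherences. The argument needs neither Weingarten calculus nor a decomposition into irreducible representations, and it has no exceptional cases. It also applies to any deep circuit whose generators are Pauli strings.
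\end{abstract}

\maketitle

\textit{Introduction.} A variational quantum model is hard to train when its loss concentrates exponentially in the number of qubits, a situation known as a barren plateau~\cite{mcclean}. For deep circuits, Refs.~\cite{fontana,ragone} found the loss variance exactly, provided that the state or the observable lies in the circuit's Lie algebra. Diaz \textit{et al.}~\cite{diaz} removed this condition for matchgate circuits. In their theorem the mean is easy to obtain, whereas the variance takes most of the work. This suggests a question: \textit{Can the variance be read off from the mean?}

Two routes to the variance are known. The first, taken in Ref.~\cite{diaz}, constructs $4n+2$ operators that commute with two copies of the $n$-qubit circuit, proves that they span all such operators, normalizes them, and computes their overlaps with the doubled state and observable. Matchgate commutants have since been described for any number of copies~\cite{braccia,sierant,lastres}. The second route uses Schur orthogonality, which gives variance formulas for general compact groups~\cite{alcantara,xie}. To apply them to matchgates one must still find the irreducible pieces of operator space, decide which are isomorphic, align their bases, and split the subspace of middle degree, which is reducible.

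In this work we show that neither classification is needed. We attach to each Pauli string one averaged operator, observe that it depends only on the Majorana degree of the string, and evaluate it by summing over strings. This turns the variance into a sum of means.

The closest earlier argument is that of Wan \textit{et al.}~\cite{wan}, who compute twirls by flipping and permuting Majorana operators (see also Ref.~\cite{zhao}). We borrow these two symmetries. Their calculation is for the larger group associated with $\mathrm{O}(2n)$, where a single Majorana can be flipped and the coherences are absent. Also related is Proposition~2 of West \textit{et al.}~\cite{west}, which expresses averaged four-point functions of Pauli strings through the one-copy twirl. That result is deduced from the two-copy commutant of Ref.~\cite{diaz}. Our contribution is a direct reduction to first moments (Lemma~\ref{lem:key}), which replaces the commutant. To our knowledge this proof has not appeared before.

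\textit{Background.} Let $n\geq1$ and $d=2^n$, and let $\BC$ be the space of linear operators on $n$ qubits. For a unitary $U$ and any $M,N\in\BC$, set
\begin{equation}\label{eq:loss}
\ell(M,N)=\Tr[UMU\ad N]\,.
\end{equation}
The loss for a state $\rho$ and an observable $O$ is $\ell(\rho,O)$. It will be useful to allow non-Hermitian arguments as well.

A matchgate circuit is a product of gates $e^{-i\theta H}$ with $H$ in
\begin{equation}
\GC=\{Z_1,\dots,Z_n,\;X_1X_2,\dots,X_{n-1}X_n\}\,.
\end{equation}
These gates generate a compact group $G$. As in Ref.~\cite{diaz}, the random circuit is assumed to be a $2$-design over $G$. We may therefore compute the mean $\E$ and the variance $\Var$ with $U$ drawn from the Haar measure on $G$. The only property of this measure that we use is that $VU$ has the same distribution as $U$ for each fixed $V\in G$.

A Pauli string is an element of $\{\id,X,Y,Z\}^{\otimes n}$. The parity is the string $P=Z^{\otimes n}$, and the $2n$ Majorana operators are the strings
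\begin{equation*}
c_{2j-1}=Z_1\cdots Z_{j-1}X_j\,,\quad c_{2j}=Z_1\cdots Z_{j-1}Y_j\,.
\end{equation*}
Up to a phase, each string $Q$ is the product of a unique set of Majoranas, as we check in the Supplemental Information (SI). We call the size of this set the degree of $Q$. The strings of degree $\kappa$ span a space $\BC_\kappa$ of dimension $\binom{2n}{\kappa}$, and each operator splits as $M=\sum_{\kappa=0}^{2n}M_\kappa$, with
\begin{equation}\label{eq:proj}
M_\kappa=\frac1d\sum_{\deg Q=\kappa}\Tr[MQ]\,Q\,.
\end{equation}

\textit{Results.} The proof rests on two lemmas. Everything stated here is proved from scratch in the SI. The first lemma collects standard facts~\cite{jozsa,wan,diaz}, all of which can be read off from the action of a single gate.

\begin{lemma}\label{lem:gates}
(i) For $U\in G$ and $M\in\BC$, we have $(UMU\ad)_\kappa=UM_\kappa U\ad$.
(ii) If two strings $Q,Q'$ have the same degree, then $VQV\ad=\pm Q'$ for some $V\in G$.
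(iii) The strings that commute with all of $\GC$ are exactly $\id$ and $P$.
\end{lemma}

The second lemma converts a second moment into a first moment.

\begin{lemma}\label{lem:key}
For all $\rho,O\in\BC$ and $0\leq\kappa\leq2n$,
\begin{equation}\label{eq:key}
\E[\ell(\rho,O_\kappa)\,\ell(\rho,O)]=\frac{d\;\E[\ell(\rho\rho_\kappa,O_\kappa O)]}{\dim(\BC_\kappa)}\,.
\end{equation}
\end{lemma}

The idea is to consider the operator $\E[\Tr[\sigma Q]\,\sigma Q]$, where $\sigma=U\rho U\ad$. Conjugating by a generator can only change the sign of the string $Q$, and $Q$ appears twice. Hence this operator commutes with $G$, which forces it to be the same for all strings of a given degree. Its sum over those strings is given by Eq.~\eqref{eq:proj}.

Inserting the formula for the mean into the right-hand side of Eq.~\eqref{eq:key} yields the main theorem of Ref.~\cite{diaz}. To state it, write $\langle M,N\rangle_\Gamma=\Tr[\Gamma M\ad N]$, and define the $\kappa$-purity and the $\kappa$-coherence by
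\begin{align*}
\PC_\kappa(M)&=\langle M_\kappa,M_\kappa\rangle_{\id}\,,\\
\CC_\kappa(M)&=i^{\kappa\bmod2}\langle M_\kappa,M_{2n-\kappa}\rangle_P\,.
\end{align*}

\begin{theorem}[Diaz \textit{et al.}]\label{th:main}
For all Hermitian $\rho$ and $O$,
\begin{equation}\label{eq:mean}
\E[\ell(\rho,O)]=\sum_{\kappa=0,2n}\langle\rho_\kappa,O_\kappa\rangle_{\id+P}\,,
\end{equation}
and
{\small
\begin{equation}\label{eq:var}
\Var[\ell(\rho,O)]=\sum_{\kappa=1}^{2n-1}\frac{\PC_\kappa(\rho)\PC_\kappa(O)+\CC_\kappa(\rho)\CC_\kappa(O)}{\dim(\BC_\kappa)}\,.
\end{equation}}
\end{theorem}

No parity condition is placed on $\rho$ or $O$. Odd degrees, the middle degree $\kappa=n$ and small $n$ are all covered by the same calculation.

The argument is not special to matchgates. For any set $\GC$ of Pauli strings, the commutator graph of Ref.~\cite{diaz} joins two strings $Q$ and $Q'$ when $[H,Q]$ is a nonzero multiple of $Q'$ for some $H\in\GC$. Let $M_C$ be the orthogonal projection of $M$ onto the span of a connected component $C$.

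\begin{corollary}\label{cor:pauli}
Let $\GC$ be any set of Pauli strings, and let $U$ be Haar random in the closed group generated by the gates $e^{-i\theta H}$, $H\in\GC$. For Hermitian $\rho$ and $O$,
\begin{equation*}
\Var[\ell(\rho,O)]=\sum_{C:\,|C|>1}\sum_L\frac{\Tr[L\rho\rho_C]\Tr[LO_CO]}{|C|}\,,
\end{equation*}
where $L$ runs over the strings that commute with all of $\GC$.
\end{corollary}

This formula can also be obtained from the commutant basis in Supplemental Theorem~1 of Ref.~\cite{diaz}. Here it follows without that basis.

\textit{Illustrative examples.} Let $\rho=(|0\rangle\langle0|)^{\otimes n}$, and let $Q$ be a string of even degree $0<\kappa<2n$. For $O=Q$ the mean is zero and $O_\kappa O=\id$, so nothing is left to average on the right of Eq.~\eqref{eq:key}. The numerator is $d\Tr[\rho\rho_\kappa]$, which counts the products of $\kappa/2$ distinct $Z$ operators. The variance is thus $v=\binom{n}{\kappa/2}/\binom{2n}{\kappa}$, as found in Ref.~\cite{diaz}.

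To see the coherences at work, keep the same $\rho$, take $\kappa=n$ even, and set $O=Q\pm PQ\in\BC_n$. Now $O_nO=2(\id\pm P)$ and $P\rho=\rho$, so Eq.~\eqref{eq:key} gives a variance of $4v$ for the upper sign and $0$ for the lower one. This can be confirmed directly. The output state has even parity, so the two losses are $2\ell(\rho,Q)$ and $0$.

\textit{Discussion and Outlook.} Our proof explains the shape of Eq.~\eqref{eq:var}. Each degree contributes one mean, and each mean has one term for every conserved Pauli string. The purities and the coherences are thus the same expression, evaluated for $\id$ and for $P$.

The proof also uses little randomness, since every $V$ that it needs is a product of the Clifford gates $e^{-i\pi H/4}$, $H\in\GC$. Hence Theorem~\ref{th:main} holds for any distribution on $G$ that is invariant under left multiplication by these gates. This agrees with the known design properties of such Clifford subgroups~\cite{wan,gargiulo}. We do rely on the fact that a generator either commutes or anticommutes with each basis operator. It would be interesting to find an analogue of Lemma~\ref{lem:key} for generators that are sums of strings, as in particle-preserving circuits.

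\clearpage
\onecolumngrid

\section*{Supplemental Information for ``Deriving the Matchgate Loss Variance from the Mean''}

\section{Preliminaries}

The Pauli strings are Hermitian, square to $\id$, and form a basis of $\BC$ with $\Tr[QQ']=d\,\delta_{QQ'}$. Any two of them commute or anticommute. Distinct Majoranas anticommute, and the elements of $\GC$ are
\begin{equation}
H_\mu=-ic_\mu c_{\mu+1}\,,\qquad \mu=1,\dots,2n-1\,,
\end{equation}
with $H_{2j-1}=Z_j$ and $H_{2j}=X_jX_{j+1}$. Each generator lies in $G$ up to a phase, because $e^{-i\pi H_\mu/2}=-iH_\mu$.

For $S\subseteq\{1,\dots,2n\}$, let $Q_S$ be the string proportional to $\prod_{\mu\in S}c_\mu$. Then $Q_SQ_T\propto Q_{S\triangle T}$, where $\triangle$ is the symmetric difference. Every string is some $Q_S$, since $Z_j\propto c_{2j-1}c_{2j}$ and $X_j=Z_1\cdots Z_{j-1}c_{2j-1}$. As there are $4^n$ strings and $4^n$ subsets, $S$ is unique, and $\deg Q_S=|S|$ is well defined. The parity $P$ corresponds to the full set and anticommutes with each $c_\mu$. Therefore
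\begin{equation}\label{eq:parity}
M_\kappa P=(-1)^\kappa PM_\kappa\in\BC_{2n-\kappa}\,.
\end{equation}

\section{Proof of Lemma 1}

Here we work out the action of one gate on one string.

\begin{proof}
Since $c_\mu Q_S=(-1)^{|S\setminus\{\mu\}|}Q_Sc_\mu$, the generator $H_\mu$ commutes with $Q_S$ unless $S$ contains exactly one of $\mu$ and $\mu+1$. In that case they anticommute, so $-iH_\mu Q_S$ is Hermitian. It thus equals $\pm Q_{S'}$, where $S'$ is obtained from $S$ by exchanging $\mu$ and $\mu+1$, and
\begin{equation}\label{eq:gate}
e^{-i\theta H_\mu}Q_Se^{i\theta H_\mu}=e^{-2i\theta H_\mu}Q_S=\cos(2\theta)\,Q_S\pm\sin(2\theta)\,Q_{S'}\,.
\end{equation}
As $|S'|=|S|$, every gate preserves every $\BC_\kappa$, which gives (i). At $\theta=\pi/4$ the gate sends $Q_S$ to $\pm Q_{S'}$. Exchanges of neighbors connect any two sets of equal size, which gives (ii). Finally, only the empty set and the full set separate no pair $\mu,\mu+1$, which gives (iii).
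\end{proof}

\section{Proof of Lemma 2}

We now prove Eq.~\eqref{eq:key}, the reduction of second moments to first moments.

\begin{proof}
Put $\sigma=U\rho U\ad$, and for any operator $Q$ define
\begin{equation}
F(Q)=\E\big[\Tr[\sigma Q]\;\sigma Q\big]\,.
\end{equation}
Clearly $F(-Q)=F(Q)$. For $V\in G$, the operator $V\sigma V\ad$ has the same distribution as $\sigma$, so
\begin{equation}\label{eq:cov}
F(VQV\ad)=VF(Q)V\ad\,.
\end{equation}

Let $Q$ be a string of degree $\kappa$. We use Eq.~\eqref{eq:cov} twice. First take $V=-iH$ with $H\in\GC$. Then $VQV\ad=\pm Q$, so $F(Q)=HF(Q)H$. Thus $F(Q)$ commutes with every generator, and hence with all of $G$. Now take any $V\in G$. Equation~\eqref{eq:cov} becomes $F(VQV\ad)=F(Q)$, so by Lemma~\ref{lem:gates}(ii) all strings of degree $\kappa$ give the same value of $F$. Summing over them with Eq.~\eqref{eq:proj}, and then using Lemma~\ref{lem:gates}(i), we find
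\begin{equation}
\dim(\BC_\kappa)\,F(Q)=\sum_{\deg Q'=\kappa}F(Q')=d\;\E[\sigma\sigma_\kappa]=d\;\E[U\rho\rho_\kappa U\ad]\,.
\end{equation}
Multiply on the right by $QO$ and take the trace. Since $Q^2=\id$, the result is
\begin{equation}
\dim(\BC_\kappa)\;\E[\ell(\rho,Q)\,\ell(\rho,O)]=d\;\E[\ell(\rho\rho_\kappa,QO)]\,.
\end{equation}
Both sides are linear in $Q$, so we may replace $Q$ by $O_\kappa$.
\end{proof}

\section{Proof of the mean and variance formulas (Theorem 1)}

We first compute the mean for arbitrary arguments, and then feed it into Lemma~\ref{lem:key}.

\begin{proof}
Let $M,N\in\BC$. By Lemma~\ref{lem:gates}(iii), a string $Q\neq\id,P$ anticommutes with some $H\in\GC$. Replacing $U$ by $-iHU$ then changes the sign of $\ell(M,Q)$, so $\E[\ell(M,Q)]=0$. The other two strings give the constants $\ell(M,\id)=\Tr[M]$ and $\ell(M,P)=\Tr[PM]$. Expanding $N$ in strings, we obtain
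\begin{equation}\label{eq:genmean}
\E[\ell(M,N)]=\ell(M,N_0+N_{2n})=\frac{\Tr[M]\Tr[N]+\Tr[PM]\Tr[PN]}{d}\,.
\end{equation}
For $(M,N)=(\rho,O)$ this is Eq.~\eqref{eq:mean}, because $\rho_0=\Tr[\rho]\,\id/d$ and $\rho_{2n}=\Tr[P\rho]\,P/d$, the same holds for $O$, and $\Tr[P]=0$.

By the first equality in Eq.~\eqref{eq:genmean}, the loss minus its mean is $\sum_{\kappa=1}^{2n-1}\ell(\rho,O_\kappa)$. Applying Lemma~\ref{lem:key}, and then Eq.~\eqref{eq:genmean} with $(M,N)=(\rho\rho_\kappa,O_\kappa O)$, gives
\begin{equation}\label{eq:final}
\Var[\ell(\rho,O)]=\sum_{\kappa=1}^{2n-1}\E[\ell(\rho,O_\kappa)\,\ell(\rho,O)]
=\sum_{\kappa=1}^{2n-1}\frac{\Tr[\rho\rho_\kappa]\Tr[O_\kappa O]+\Tr[P\rho\rho_\kappa]\Tr[PO_\kappa O]}{\dim(\BC_\kappa)}\,.
\end{equation}
It remains to match the notation. The operators $\rho_\kappa$ and $O_\kappa$ are Hermitian, and different degrees are orthogonal, so the first product in the numerator is $\PC_\kappa(\rho)\PC_\kappa(O)$. For the second, Eq.~\eqref{eq:parity} gives
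\begin{equation}
\Tr[P\rho\rho_\kappa]=\Tr[\rho_\kappa P\rho]=(-1)^\kappa\langle\rho_\kappa,\rho_{2n-\kappa}\rangle_P\,,\qquad
\Tr[PO_\kappa O]=\langle O_\kappa,O_{2n-\kappa}\rangle_P\,.
\end{equation}
Since $(-1)^\kappa=(i^{\kappa\bmod2})^2$, their product is $\CC_\kappa(\rho)\CC_\kappa(O)$. This proves Eq.~\eqref{eq:var}.
\end{proof}

\section{Arbitrary Pauli-string generators (Corollary 1)}

This section is not needed for Theorem~\ref{th:main}.

\begin{proof}
A gate $e^{-i\theta H}$ either fixes a string $Q$ or, as in Eq.~\eqref{eq:gate}, sends it to $\cos(2\theta)Q\pm\sin(2\theta)Q'$, where $Q'\propto[H,Q]$ is a neighbor of $Q$ distinct from $Q$. Every edge arises in this way. Hence parts (i) and (ii) of Lemma~\ref{lem:gates} hold with components in place of degrees, and the components of size one are exactly the strings $L$. The proof of Lemma~\ref{lem:key} then applies word for word, and gives
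\begin{equation}
\E[\ell(\rho,O_C)\,\ell(\rho,O)]=\frac{d}{|C|}\,\E[\ell(\rho\rho_C,O_CO)]\,.
\end{equation}
The sign argument behind Eq.~\eqref{eq:genmean} shows that $\E[\ell(M,N)]=\frac1d\sum_L\Tr[LM]\Tr[LN]$, and that the loss minus its mean is $\sum_{|C|>1}\ell(\rho,O_C)$. Combining these as in Eq.~\eqref{eq:final} proves the claim.
\end{proof}

\end{document}
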